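\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\bs}{\boldsymbol}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tr}{\mathtt{t}}
\newcommand{\co}{\mathtt{c}}

\begin{document}

\title{\bf A Short Proof of the Validity of Randomization Tests\\ under Sample Attrition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Sheng, and Yu constructed rank tests for randomized experiments that keep their level in finite samples when outcomes are informatively missing. Their most demanding result is the validity of a two-step test that places no restriction on missingness. We give a shorter, self-contained proof. The original argument bounds the rank statistic at the true values of three unknown counts and then shows that the bound is monotone in each count. We replace both stages by one termwise comparison, made directly at any upper limits for the counts, followed by the deletion of nonnegative terms. The same inequality yields the two tests for monotone missingness, which previously had separate proofs. The tests are unchanged, and the proof allows ties, any nondecreasing scores, and both sharp and bounded null hypotheses.
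\end{abstract}

\section{Introduction}

A randomization test owes its exactness to the assignment mechanism, but computing it takes an outcome for every unit. When outcomes are lost for reasons related to their values, a test run on the remaining units can reject far too often. \citet{LSY}, henceforth LSY, construct rank tests that stay valid in this situation. Their development culminates in their Theorem~7, which we take as the main theorem. It concerns a two-step test under arbitrary missingness. The first step restricts three unknown counts of missingness types, and the second turns these restrictions into a closed-form lower bound for an unobservable rank statistic.

The proof in LSY has five stages: coverage of the first step, a four-case derivation of the bound at the true counts, monotonicity of the bound in each count, passage to the first-step restrictions, and a union bound. Monotonicity is the delicate stage. As one of the counts grows, some terms of the bound fall while others rise and change their sorted order, and LSY resolve this by rewriting the bound as a minimum over pairs of subsets. Their two-step tests for monotone missingness receive two further proofs. Does validity require this analysis of the bound? Does each mechanism need its own argument? This note shows that the answer to both questions is no.

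We never evaluate the bound at the true counts. The quantity that LSY attach to a treated unit can be written as $\max\{r,s-J\}$, where $J$ is any upper limit for the number of always-observed controls. In this form it is visibly at most the number of controls ranked below the unit, \emph{whatever the unit's missingness type}. Every treated unit therefore has a nonnegative surplus. For units that would be missing under control, the surplus is exactly the correction term of LSY. Keeping enough of these surpluses and discarding the rest gives the bound. This is Lemma~\ref{lem:key}, which replaces the second and third stages above. The monotone tests follow from one instance of the lemma and its mirror image. We also include the one-step tests, so that Theorems~1--7 of LSY are all covered.

The argument draws on three lines of earlier work. First, the tests and the composite outcomes are due to LSY, whose proof is the only one we know of. Our coverage calculation, our passage to the first-step restrictions, and our treatment of the one-step tests follow theirs in substance. Their worst cases parallel the bounds of \citet{HM}, \citet{ZR}, and \citet{Lee}. Worst-case Wilcoxon tests for missing data also appear in \citet{ZAB}.

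Second, adding the error probability of a preliminary confidence set to a worst-case p-value is the device of \citet{BB}. \citet{CL} use it for quantiles of individual effects. \citet{NH} develop randomization tests within principal strata, and \citet{CY} study a two-step test with studentized statistics under monotone attrition.

Third, \citet{CDLM} showed how statistics that are distribution-free and effect increasing lead to tests of non-sharp hypotheses. Lemmas~\ref{lem:valid} and~\ref{lem:mono} are known facts of this kind, and we prove them for completeness. We work with placements \citep{OW}, whose link to rank sums goes back to \citet{MW}.

\section{Framework and notation}

\subsection{Potential outcomes, missingness, and assignment}

Each of $n$ units has fixed potential outcomes $Y_i(0),Y_i(1)\in\mathbb R$ and fixed indicators $M_i(0),M_i(1)\in\{0,1\}$, where $1$ means that the outcome would be observed. In a completely randomized experiment (CRE), the assignment $\bs Z$ is uniform on the binary vectors with $n_1$ ones and $n_0=n-n_1$ zeros. We see $Z_i$ and $M_i=M_i(Z_i)$, and we see $Y_i=Y_i(Z_i)$ when $M_i=1$. Write
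\[
\cI_{zm}=\{i:Z_i=z,\ M_i=m\},\qquad n_{zm}=|\cI_{zm}|.
\]

\subsection{Missingness mechanisms and the null hypothesis}

The \emph{type} of unit $i$ is the pair $(M_i(0),M_i(1))$, abbreviated $11$, $10$, $01$ or $00$. Units of type $11$ are \emph{always observed}. \emph{General missingness} permits every type. \emph{Positive monotone missingness} forbids type $10$, \emph{negative monotone missingness} forbids type $01$, and \emph{sharp missingness} forbids both. Let $m_{11}^\tr$ and $m_{10}^\tr$ count the treated units of types $11$ and $10$, and let $m_{11}^\co$ count the controls of type $11$. Then
\begin{equation}\label{eq:count}
\textstyle\sum_i M_i(0)=n_{01}+m_{11}^\tr+m_{10}^\tr .
\end{equation}

For a fixed $\bs\delta\in\mathbb R^n$, we test
\[
H:\quad Y_i(1)-Y_i(0)\le\delta_i\ \text{ for every unit $i$ of type }11 .
\]
The sharp null of LSY demands equality for all units, and their bounded null demands the inequality for all units. Each implies $H$, so validity for $H$ covers both. A p-value $p$ is \emph{valid} if $\PP(p\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$ whenever $H$ holds.

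\section{Preliminaries: rank statistics and placements}

For $a,a'\in[-\infty,\infty]$, write $(a,j)\prec(a',i)$ if $a<a'$, or if $a=a'$ and $j<i$. A vector $\bs y\in[-\infty,\infty]^n$ ranks the units by their pairs $(y_i,i)$, which is the tie-breaking rule of LSY. If the indices are shuffled independently of the assignment, we condition on the shuffle. The \emph{placement} of unit $i$ is the number of units of the other arm ranked below it:
\[
R_i(\bs y)=\#\{j:Z_j\ne Z_i,\ (y_j,j)\prec(y_i,i)\}.
\]
For a fixed nondecreasing real function $\phi$, the three statistics of LSY are
\[
t_1(\bs Z,\bs y)=\sum_{i:Z_i=1}\phi(\mathrm{rank}_i(\bs y)),\qquad
t_2(\bs Z,\bs y)=\sum_{i:Z_i=1}\phi(R_i(\bs y)),\qquad
t_3(\bs Z,\bs y)=-\sum_{i:Z_i=0}\phi(R_i(\bs y)).
\]
We write $t$ for the statistic in use and $G(c)=\PP\{t(\bs Z,\bs 0)\ge c\}$ for its tail probability.

\section{One-step randomization tests}

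Fix $b_{00},b_{01},b_{10}\in[-\infty,\infty]$. The \emph{composite outcome} $w_i$ equals $Y_i(0)$ if unit $i$ has type $11$, and equals $b_\theta$ if it has type $\theta\ne11$. The vector $\bs w$ is unknown but does not depend on $\bs Z$.

To impute it, list the permitted types that agree with $(Z_i,M_i)$. Attach the value $Y_i-Z_i\delta_i$ to type $11$ and the value $b_\theta$ to any other type $\theta$. Let $x_i$ be the smallest listed value if $Z_i=1$ and the largest if $Z_i=0$. For example, general missingness with $b_{01}=\infty$ and $b_{10}=-\infty$ gives
\begin{equation}\label{eq:x}
x_i=Y_i-\delta_i\ \text{ on }\cI_{11},\qquad x_i=-\infty\ \text{ on }\cI_{10},\qquad
x_i=Y_i\ \text{ on }\cI_{01},\qquad x_i=\infty\ \text{ on }\cI_{00}.
\end{equation}

\begin{theorem}[LSY, Theorems 1--4 and Proposition 1]\label{thm:one}
Consider a CRE and any $t\in\{t_1,t_2,t_3\}$.
\begin{enumerate}[label=(\alph*),nosep]
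\item Under each of the four mechanisms, $G(t(\bs Z,\bs x))$ is a valid p-value.
\item Under sharp missingness, it remains valid when $t$ and $G$ are computed from the observed units alone, regarded as a CRE with arms of sizes $n_{11}$ and $n_{01}$.
\end{enumerate}
\end{theorem}

\section{Two-step randomization tests}

Fix $\beta\in[0,1)$. An algorithm below can be undefined, for instance by minimizing over an empty range. This happens only when its first-step bounds fail, and the output may then be arbitrary.

\subsection{Monotone missingness}

\begin{algorithm}[LSY, Algorithms 1 and 2]\label{alg:mon}
Under positive monotone missingness, proceed as follows.
\begin{enumerate}[label=(\roman*),nosep]
\item Compute an integer $\hat M$ with $\PP\{\sum_iM_i(0)\le\hat M\}\ge1-\beta$, and put $h=\max\{0,n_{11}+n_{01}-\hat M\}$.
\item Set $y_i=Y_i-Z_i\delta_i$ for observed units and $y_i=\infty$ for missing units. For $i\in\cI_{11}$, let $C_i$ be the increase in $t_2(\bs Z,\bs y)$ caused by moving $y_i$ alone to $\infty$.
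\item Move to $\infty$ the $h$ units of $\cI_{11}$ with the smallest $C_i$. With $\bs y^*$ the resulting vector, report $G(t_2(\bs Z,\bs y^*))+\beta$.
\end{enumerate}
Under negative monotone missingness, replace $M_i(0)$, $\infty$, $\cI_{11}$, $t_2$ by $M_i(1)$, $-\infty$, $\cI_{01}$, $t_3$.
\end{algorithm}

\begin{theorem}[LSY, Theorems 5 and 6]\label{thm:mon}
In a CRE with either monotone mechanism, the p-value from the corresponding version of Algorithm~\ref{alg:mon} is valid.
\end{theorem}

\subsection{General missingness}

For $0\le J\le n_{01}$, let $\mathcal F_J$ consist of the $J$ observed controls with the largest pairs $(Y_j,j)$. For a treated unit $i$, define $A_i=n_{01}+\#\{j\in\cI_{00}:j<i\}$,
\[
B_{Ji}=\begin{cases}
n_{01}-J+\#\{j\in\mathcal F_J:(Y_j,j)\prec(Y_i-\delta_i,i)\}, & i\in\cI_{11},\\
\max\bigl\{0,\ \#\{j\in\cI_{01}:j<i\}-J\bigr\}, & i\in\cI_{10},
\end{cases}
\]
and $C_{Ji}=\phi(A_i)-\phi(B_{Ji})$. Let $C_{Jm(k)}$ be the $k$th smallest of the $C_{Ji}$ with $i\in\cI_{1m}$. For $0\le K\le n_{11}$ and $0\le L\le n_{10}$, put
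\begin{equation}\label{eq:T}
T(J,K,L)=\sum_{i:Z_i=1}\phi(B_{Ji})+\sum_{k=1}^{n_{11}-K}C_{J1(k)}+\sum_{k=1}^{n_{10}-L}C_{J0(k)} .
\end{equation}

\begin{algorithm}[LSY, Algorithm 3]\label{alg:gen}
Use the statistic $t_2$.
\begin{enumerate}[label=(\roman*),nosep]
\item Compute integers $\underline m,\overline m$ and a number $\overline d$ such that, with probability at least $1-\beta$,
\begin{equation}\label{eq:E}
\underline m\le m_{11}^\tr+m_{10}^\tr\le\overline m
\qquad\text{and}\qquad
m_{11}^\co/n_0-m_{11}^\tr/n_1\le\overline d .
\end{equation}
\item For each integer $K$ with $\max\{0,\underline m-n_{10}\}\le K\le\min\{n_{11},\overline m\}$, put
\[
J_K=\min\{\lfloor n_0(\overline d+K/n_1)\rfloor,\ n_{01}\},\qquad L_K=\min\{\overline m-K,\ n_{10}\}.
\]
Skip any $K$ with $J_K<0$, for which \eqref{eq:T} is undefined.
\item Report $G\bigl(\min_K T(J_K,K,L_K)\bigr)+\beta$.
\end{enumerate}
\end{algorithm}

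LSY suggest the following choice in step (i). Split $\beta=\beta_1+\beta_2$ with $\beta_1,\beta_2\ge0$. Take a $1-\beta_1$ confidence interval $[\hat M_1,\hat M_2]$ for $\sum_iM_i(0)$ with integer endpoints, such as that of \citet{Wang}. Let $q(a)$ be the $1-\beta_2$ quantile of the hypergeometric number of controls among $a$ fixed units, and set
\begin{equation}\label{eq:first}
\underline m=\hat M_1-n_{01},\qquad \overline m=\hat M_2-n_{01},\qquad
\overline d=\max_{0\le a\le n_{11}+n_{01}}\Bigl\{\frac{n\,q(a)}{n_1n_0}-\frac a{n_1}\Bigr\}.
\end{equation}

\begin{theorem}[Main theorem; LSY, Theorem 7]\label{thm:gen}
In a CRE with general missingness, the p-value from Algorithm~\ref{alg:gen} is valid. Moreover, the choice \eqref{eq:first} meets the requirement of step (i).
\end{theorem}

\begin{remark}
The sets $\mathcal F_J$ are needed only to match the definition in LSY. Identity \eqref{eq:max} below removes them from both the proof and the computation.
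\end{remark}

\section{Discussion}

All three two-step tests rest on one deterministic fact: $T(J,K,L)$ is a lower bound for the true statistic whenever $(J,K,L)$ bounds the true counts from above. The missingness mechanism and the first step serve only to supply such a triple. Any other first step can therefore be used with no new analysis of the second, provided that its list of triples contains such a triple with probability at least $1-\beta$. Our argument concerns validity. It makes no claim about power or about whether the lower bound is attained.

\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}

\bigskip
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Useful lemmas}

\begin{lemma}\label{lem:valid}
Consider a CRE and a fixed $\bs w\in[-\infty,\infty]^n$. If a random variable $S$ satisfies $\PP\{S\le t(\bs Z,\bs w)\}\ge1-\beta$, then $\PP\{G(S)+\beta\le\alpha\}\le\alpha$ for all $\alpha\in(0,1)$.
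\end{lemma}

\begin{lemma}\label{lem:mono}
Let $\bs x,\bs w\in[-\infty,\infty]^n$ satisfy $x_i\le w_i$ for treated units and $x_j\ge w_j$ for controls. Then $R_i(\bs x)\le R_i(\bs w)$ for every treated $i$, and $t(\bs Z,\bs x)\le t(\bs Z,\bs w)$ for $t\in\{t_1,t_2,t_3\}$.
\end{lemma}

\begin{lemma}\label{lem:key}
Let $w_i=Y_i(0)$ for type $11$, $w_i=-\infty$ for type $10$, and $w_i=\infty$ when $M_i(0)=0$. Under $H$, for every assignment and all integers
\[
m_{11}^\co\le J\le n_{01},\qquad m_{11}^\tr\le K\le n_{11},\qquad m_{10}^\tr\le L\le n_{10},
\]
we have $T(J,K,L)\le t_2(\bs Z,\bs w)$.
\end{lemma}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
(a) The true type of unit $i$ is on its list. The value attached to it equals $w_i$ for a control and, under $H$, is at most $w_i$ for a treated unit. Apply Lemma~\ref{lem:mono}, and then Lemma~\ref{lem:valid} with $\beta=0$.

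(b) The observed units are those of type $11$, a fixed set. Given the assignments outside this set, the assignment within it is a CRE. Apply (a) conditionally and average. If an arm is empty, the statistic is constant and the p-value is $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mon}]
In the positive case $m_{10}^\tr=0$. By \eqref{eq:count}, with probability at least $1-\beta$,
\[
m_{11}^\tr\le\min\{n_{11},\hat M-n_{01}\}=n_{11}-h .
\]
Take $J=n_{01}$. In Algorithm~\ref{alg:mon}, a treated unit has placement $B_{Ji}$ when it sits at $Y_i-\delta_i$, and placement $A_i$ when it sits at $\infty$. Hence $C_i=C_{Ji}$ and $t_2(\bs Z,\bs y^*)=T(n_{01},n_{11}-h,0)$. Lemmas~\ref{lem:key} and~\ref{lem:valid} give validity.

In the negative case, reverse the order of the indices and put
\[
Z_i'=1-Z_i,\quad M_i'(z)=M_i(1-z),\quad Y_i'(1)=-Y_i(0),\quad Y_i'(0)=\delta_i-Y_i(1),\quad \phi'(r)=-\phi(n_1-r).
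\]
This is a CRE with positive monotone missingness and nondecreasing scores, and it satisfies $H$ with $\bs\delta'=\bs0$. Negating $\bs y$ now reverses the ranking, so $R_i'(-\bs y)=n_1-R_i(\bs y)$ whenever $Z_i=0$. Thus $t_2'(\bs Z',-\bs y)=t_3(\bs Z,\bs y)$ for all $\bs y$. The positive algorithm in the new experiment starts from the negated vector and has the same $h$, $C_i$ and $G$ as the negative algorithm in the old one. The two p-values therefore coincide.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Suppose that \eqref{eq:E} holds and take $K=m_{11}^\tr$. Since $K\le n_{11}$, $0\le m_{10}^\tr\le n_{10}$ and $m_{11}^\co\le n_{01}$, this $K$ lies in the range of step (ii), with $J_K\ge m_{11}^\co$ and $L_K\ge m_{10}^\tr$. By Lemma~\ref{lem:key}, the minimum in step (iii) is at most $t_2(\bs Z,\bs w)$. Lemma~\ref{lem:valid} gives validity.

For the choice \eqref{eq:first}, the first condition in \eqref{eq:E} fails with probability at most $\beta_1$, by \eqref{eq:count}. The number $a=m_{11}^\tr+m_{11}^\co$ of always-observed units is fixed and is at most $n_{11}+n_{01}$. Because
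\[
m_{11}^\co/n_0-m_{11}^\tr/n_1=n\,m_{11}^\co/(n_1n_0)-a/n_1,
\]
the second condition can fail only if $m_{11}^\co>q(a)$, which has probability at most $\beta_2$.
\end{proof}

\section{Proofs of the useful lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
For any fixed $\bs w$, the treated ranks form a uniform $n_1$-subset of $\{1,\dots,n\}$, and this subset determines $V=t(\bs Z,\bs w)$. So $V$ has tail probability $G$. For $u\ge0$, the event $\{G(V)\le u\}$ is either empty or equal to $\{V\ge c\}$, where $c$ is the least value of $V$ with $G(c)\le u$. Its probability is thus at most $u$. For $\alpha\ge\beta$,
\[
\PP\{G(S)+\beta\le\alpha\}\le\PP\{G(V)\le\alpha-\beta\}+\PP(S>V)\le\alpha ,
\]
and for $\alpha<\beta$ the left side is zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
A control ranked below a treated unit under $\bs x$ stays below it under $\bs w$. So treated placements cannot fall and control placements cannot rise, which settles $t_2$ and $t_3$. For $t_1$, the $k$th lowest treated unit has rank equal to $k$ plus the $k$th smallest treated placement, and this cannot fall either.
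\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Take $\bs x$ from \eqref{eq:x}. Under $H$, we have $x_i\le w_i$ for treated units and $x_j\ge w_j$ for controls. For a treated unit $i$, put $r_i=R_i(\bs x)$ and $s_i=\#\{j\in\cI_{01}:(-\infty,j)\prec(x_i,i)\}$. The definition of $B_{Ji}$ then reads
\begin{equation}\label{eq:max}
B_{Ji}=\max\{r_i,\ s_i-J\}.
\end{equation}
Indeed, on $\cI_{10}$ this is immediate from $r_i=0$. On $\cI_{11}$ we have $s_i=n_{01}$, and $\max\{0,r_i-(n_{01}-J)\}$ of the $r_i$ lowest observed controls belong to $\mathcal F_J$.

Now $R_i(\bs w)\ge r_i$ by Lemma~\ref{lem:mono}. Also $R_i(\bs w)\ge s_i-J$, because $w_i\ge x_i$ and all but at most $J$ observed controls have $w_j=-\infty$. Hence every treated unit has a nonnegative surplus
\[
e_i=\phi(R_i(\bs w))-\phi(B_{Ji})\ge0 .
\]
If $M_i(0)=0$, then $w_i=\infty$. The controls at $\infty$ are exactly those in $\cI_{00}$, so $R_i(\bs w)=A_i$ and $e_i=C_{Ji}$. There are at least $n_{11}-K$ such units in $\cI_{11}$ and at least $n_{10}-L$ in $\cI_{10}$. Keep exactly that many of their surpluses and discard all others. This gives
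\[
t_2(\bs Z,\bs w)-\sum_{i:Z_i=1}\phi(B_{Ji})=\sum_{i:Z_i=1}e_i\ \ge\ \sum_{k=1}^{n_{11}-K}C_{J1(k)}+\sum_{k=1}^{n_{10}-L}C_{J0(k)},
\]
which is the claim by \eqref{eq:T}.
\end{proof}

\end{document}
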